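# A finite swarm finds global minimizers in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus-based optimization in a separable Hilbert space with finitely many particles, a fixed time step, and the best particle as consensus point. The noise is trace class and untruncated, with eigenvalues of order $k^{-\beta}$. For an open interval of noise intensities, the consensus point converges almost surely and in norm to the set of global minimizers, for every functional in a broad smooth nonconvex class. The number of particles depends neither on the functional nor on the initial data, and no persistent noise is added. The effect is specific to infinite dimension: with the same parameters, every Galerkin truncation can be trapped by a local minimum. It is governed by a moment of order $2\beta/(2\beta-1)$, and this exponent is sharp when the drift step equals one.

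## 1. Introduction

Consensus-based optimization (CBO) [13, 3] pulls a swarm toward a consensus point and perturbs each particle in proportion to its distance from that point. The standard global convergence theory [5] passes through the mean-field limit, so the required number of particles depends on the objective and grows with the accuracy. A swarm of fixed size can collapse at the wrong place, after which its noise vanishes. Fornasier, Huang, Klemenc and Malaspina [4] prevent this by making the noise persistent. Byeon, Ha and Won [2] analyze finite swarms led by their best particle in $\mathbb R^d$. Their success probability comes from the chance that some particle starts near the minimizer.

Huang and Kouhkouh [9] formulated CBO in a Hilbert space. Their mean-field theorem reaches a prescribed accuracy when the noise, the initial law and the minimizer all lie in a finite-dimensional *active subspace*. Herty, Huang and Kouhkouh [7] treat finitely many particles with common noise. They keep the active subspace, and bound the essential infimum of the limiting energy for well-prepared data. A related algorithm in Sobolev spaces appears in [10], and [12] proves convergence for convex functionals of a method that uses directional derivatives.

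We consider the problem
$$\text{find } x^*\in\operatorname*{argmin}_{x\in H}\mathscr E(x)$$
on the whole of a real, separable, infinite-dimensional Hilbert space $H$. The active subspace was introduced in [9] because weak noise in the high modes was expected to cause premature convergence. We show that these modes can prevent it. A finite swarm corrects them so slowly that it keeps making large excursions, and one of these eventually reaches the best basin.

### 1.1. Motivation

The following functionals satisfy all our assumptions.

**Example 1** (Control and inverse problems). Let $\mathscr E(x)=\frac12\|Ax-b\|^2+\frac\gamma2\|x\|^2$, with $A$ bounded and linear and $\gamma>0$. This covers Examples 2–4 of [9].

**Example 2** (Calculus of variations). On a bounded domain $\Omega$ of dimension at most three, let
$$\mathscr E(u)=\int_\Omega \frac{\epsilon^2}2|\nabla u|^2+\frac14(u^2-1)^2,\qquad H=H^1_0(\Omega).$$
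Inequality (2.1) below and weak continuity of the gradient follow from the compact embedding into $L^4$. By the Łojasiewicz–Simon inequality [15], $\mathscr E$ is locally constant on its critical set. Bounded parts of that set are precompact, so finitely many critical values lie below any level.

**Example 3** (Finite-dimensional landscapes). On $\mathbb R^d\times\ell^2$, let $\mathscr E(x,y)=f(x)+\frac12\|y\|^2$, where $f$ is any coercive $C^2$ function with finitely many critical values.

### 1.2. Model Formulation

#### 1.2.1. The dynamics

We use Algorithm 1 of [9] without projection and at inverse temperature $\alpha=\infty$. (The experiment in [9] takes $\alpha=10^{15}$.) Given the drift $\lambda$, the noise intensity $\sigma$ and the step $\Delta t$, put
$$a=1-\lambda\Delta t\in[0,1),\qquad s=\sigma\sqrt{\Delta t}>0 .$$
The $N$ particles evolve by
$$X^i_{n+1}=m_n+a(X^i_n-m_n)+s\|X^i_n-m_n\|\,\xi^i_{n+1},\qquad m_n=X_n^{I_n}.\tag{1.1}$$
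The *leader* $I_n$ minimizes $\mathscr E(X^i_n)$ over $i$. Ties go to the previous leader if possible, and otherwise to the smallest index. The leader does not move, so $\mathscr E(m_n)$ is nonincreasing.

Throughout, the initial positions are deterministic and not all equal. Random initial data are covered by conditioning. We write
$$r^i_n=\|X^i_n-m_n\|,\qquad R_n=\max_i r^i_n,\qquad J_n=\|m_{n+1}-m_n\|.$$
The symbols $\mathbb E_n$ and $\mathbb P_n$ denote conditioning on the history $\mathcal F_n$ up to time $n$.

#### 1.2.2. The noise

The $\xi^i_n$ are independent with law $\mathcal N(0,Q)$. Here $Q\mathbf e_k=\lambda_k\mathbf e_k$ for an orthonormal basis $(\mathbf e_k)$, the $\lambda_k$ are nonincreasing, and $\lambda_k\asymp k^{-\beta}$ with $\beta>1$. Let $P_k$ be the projection onto the first $k$ modes, and set
$$q_*=\frac{2\beta}{2\beta-1}\in(1,2).$$
The choice $\lambda_k=k^{-2}$ in [9] gives $q_*=4/3$.

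While the leader is unchanged, $X^i_n-m_n$ follows the *free chain*
$$y_{n+1}=ay_n+s\|y_n\|\xi_{n+1}.$$
Put $h_{q,n}(y)=\mathbb E[\|y_n\|^q\mid y_0=y]$.

**Definition 1.1.** The intensity $s$ is *$q$-stable* if $\sup_{\|y\|=1}h_{q,n}(y)<1$ for some $n$. It is *$q$-unstable* if $\inf_{\|y\|=1}h_{q,n}(y)>1$ for some $n$. It is *stable* if it is $\theta$-stable for some $\theta\in(0,1]$.

These notions involve neither $\mathscr E$ nor $N$. The usual mean-square condition $a^2+s^2\operatorname{Tr}Q<1$ is $2$-stability, and it implies stability. For every $a$ and $Q$, a nonempty open interval of intensities is both $1$-stable and $q_*$-unstable (Proposition A.1). When $a=0$, the stable and $q_*$-unstable intensities are exactly those with
$$s_*:=\big(\mathbb E\|\xi\|^{q_*}\big)^{-1/q_*}<s<\exp\big(-\mathbb E\log\|\xi\|\big).\tag{1.2}$$

### 1.3. Analytical Challenges and Main Contributions

There are three obstacles. The swarm might collapse where the gradient is nonzero. The leader might drift into ever higher modes, from where the chance of jumping to a given ball tends to zero. Finally, the swarm might settle in a local minimum. Our results are the following.

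1. **Exact convergence with a fixed swarm** (Theorem 2.2). If $s$ is stable and $N\ge N_0(a,s,Q)$, the leader has a strong cluster point that is critical. This solves convex problems exactly.
2. **Almost sure global convergence** (Theorem 3.2). If $s$ is also $q_*$-unstable and $N\ge N_1(a,s,Q)$, then $\operatorname{dist}(m_n,\operatorname{argmin}\mathscr E)\to0$ almost surely, without convexity. The swarm may start arbitrarily deep in the wrong basin.
3. **Necessity of infinite dimension, and sharpness** (Theorem 4.2). For $1$-stable $s$, every truncation to an active subspace can be trapped, whatever $N$ is. For $a=0$, the threshold $s_*$ is sharp.

The central estimate is $\sum_nR_n^{q_*}=\infty$. It expresses the cost of cancelling Gaussian errors in infinitely many modes.

Some ingredients have precedents. Logarithmic potentials for step sizes, and convergence of elitist methods to critical points, are known for evolution strategies in $\mathbb R^d$ [1, 6]. The observation that a swarm which does not collapse must find the minimum appears in finite dimension in [2]. That multiplicative noise creates heavy tails which aid exploration is the theme of [8].

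### 1.4. Organization

**Section 2** proves convergence to critical points, and **Section 3** proves global convergence. **Section 4** treats truncation and sharpness. **Appendix A** shows that the required intensities exist.

## 2. Convergence to Critical Points

**Assumption 2.1** (Regularity of the objective). The functional $\mathscr E$ is $C^1$ and has bounded sublevel sets. On each ball, $\nabla\mathscr E$ is Lipschitz, and there are $\mu,C>0$ and $d\in\mathbb N$ such that
$$\langle\nabla\mathscr E(x)-\nabla\mathscr E(y),x-y\rangle\ge\mu\|x-y\|^2-C\|P_d(x-y)\|^2.\tag{2.1}$$

This Gårding inequality leaves the low modes unrestricted. Integrating it along segments gives
$$x_k\rightharpoonup y\quad\Longrightarrow\quad\liminf_k\Big(\mathscr E(x_k)-\frac\mu2\|x_k-y\|^2\Big)\ge\mathscr E(y).\tag{2.2}$$
Hence minimizers exist, and minimizing sequences approach them in norm. Also, (2.1) shows that closed bounded sets of critical points are compact.

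**Theorem 2.2** (Convergence to a critical point). *Let $s$ be stable. There is $N_0=N_0(a,s,Q)$ such that the following holds for all $N\ge N_0$ under Assumption 2.1.*

*The radius $R_n$ tends to zero in probability. Almost surely, there are a critical point $\bar m$ and a subsequence along which $\|m_n-\bar m\|+R_n\to0$. In particular $\mathscr E(m_n)\downarrow\mathscr E(\bar m)$, and $\operatorname{dist}(m_n,\operatorname{argmin}\mathscr E)\to0$ if $\mathscr E$ is convex.*

Fix a ball $B$ containing the unit neighborhood of $\{\mathscr E\le\mathscr E(m_0)\}$, and take $\mu$ and $d$ for this ball. Put
$$g_n=\nabla\mathscr E(m_n),\qquad G_n=\|Q^{1/2}g_n\|,\qquad \Delta_n=\mathscr E(m_n)-\mathscr E(m_{n+1}).$$
Then $g_n$ is bounded and $\sum_n\mathbb E\Delta_n<\infty$.

The letter $\kappa$ denotes constants that depend only on $(a,s,Q)$ and on their subscripts. Constants $C,c$ may also depend on $N$, $\mathscr E$, the initial data and fixed exponents, but not on time. Since
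$$R_{n+1}+J_n\le3R_n\big(1+s\max_i\|\xi^i_{n+1}\|\big),\tag{2.3}$$
the ratios $R_{n+l}/R_n$ and $J_{n+l}/R_n$ have bounded conditional moments of all orders for each fixed $l$.

### 2.1. Spreading of the Particles

Let $\zeta^1,\dots,\zeta^N$ be independent standard normal variables, independent of $\mathcal F_n$. Define
$$M_n=\mathbb E_n\max_ir^i_n|\zeta^i|,\qquad \bar r_n=\frac1N\sum_ir^i_n.$$

**Lemma 2.3.** *Let $p\in\mathbb N$.*

*(i) There is $a_p\in(a,1)$, depending only on $(a,s,Q,p)$, such that for $i\ne k$, $l\ge1$ and $r_n^i>0$,*
$$\mathbb E_n\big(r^i_n/\|X^i_{n+l}-X^k_{n+l}\|\big)^p\le\kappa_p\,a_p^{-pl}.$$
*In particular $R_n>0$ almost surely, and $\mathbb E_n(R_n/R_{n+l})^p\le\kappa_pa_p^{-pl}$.*

*(ii) We have*
$$R_n+\bar r_n\sqrt{\log N}\le\kappa M_n,\qquad \mathbb E_n\max_i(r^i_n|\zeta^i|)^p\le\kappa_pM_n^p,\qquad \mathbb E_n(M_n/R_{n+1})^p\le\kappa_p.$$

*Proof.* **Step 1.** *(Pairs)* Let $v_l=Q^{-1/2}P_{p+2}(X^i_l-X^k_l)\in\mathbb R^{p+2}$. Then $v_{l+1}=av_l+b_lz$, where $z$ is standard Gaussian and
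$$b_l=s\big((r^i_l)^2+(r^k_l)^2\big)^{1/2}\ge|v_l|/\kappa_p.$$
In $\mathbb R^{p+2}$, the mean of $|\cdot|^{-p}$ over the sphere with center $v$ and radius $t$ equals $\max(|v|,t)^{-p}$. Hence
$$\mathbb E_l|v_{l+1}|^{-p}=\mathbb E_l\max(a|v_l|,b_l|z|)^{-p}.$$
At the first step this is at most $\kappa_p(r^i_n)^{-p}$. At later steps it is at most $|v_l|^{-p}\,\mathbb E\max(a,|z|/\kappa_p)^{-p}$. The last expectation is finite and strictly less than $a^{-p}$, which proves (i).

**Step 2.** *(Maxima)* Clearly $R_n\le\kappa M_n$. The index maximizing $|\zeta^i|$ is uniform and independent of the maximum, so $M_n\ge\bar r_n\,\mathbb E\max_i|\zeta^i|$. This gives the first bound.

If $F$ is a seminorm of a centered Gaussian vector and $\mathbb EF>0$, then
$$\mathbb EF^p\le C_p(\mathbb EF)^p,\qquad \mathbb P(F\le t\,\mathbb EF)\le C_0t,$$
with universal constants [11]. The first inequality gives the second bound in (ii).

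Since $m_n$ is still a particle position at time $n+1$, we have $2R_{n+1}\ge\max_i\|X^i_{n+1}-m_n\|$. Consider the first $p+1$ coordinates of these vectors. They are conditionally independent Gaussians, and removing their means only increases the probability of a centered interval. Therefore
$$\mathbb P_n\big(2R_{n+1}\le ts\lambda_{p+1}^{1/2}M_n\big)\le\mathbb P_n\big(\max_ir^i_n|\zeta^i|\le tM_n\big)^{p+1}\le(C_0t)^{p+1}.$$
This gives the third bound. ∎

### 2.2. A Priori Moment Estimates

Let $\pi^i_n=\mathbb P_n\big(\mathscr E(X^i_{n+1})<\mathscr E(m_n)\big)$ and $u_n=r_n^{I_{n+1}}$. Thus $u_n=0$ unless the leader changes.

**Lemma 2.4** (Moving the leader costs energy). *For $\varepsilon>0$ and $0<q<2$,*
$$(r^i_n)^2(\pi^i_n)^{1+\varepsilon}\le C\,\mathbb E_n\Delta_n,\qquad \mathbb E_n[u_n^q+J_n^q]\le C(\mathbb E_n\Delta_n)^{q/2}.$$

*Proof.* **Step 1.** *(One particle)* Let $r=r^i_n>0$, and fix an integer $D\ge3/\varepsilon$. Condition on $\mathcal F_n$ and on all coordinates of $\xi^i_{n+1}$ except those numbered $d+1,\dots,d+D$. After normalization, these form a vector $z$ with standard Gaussian law $\gamma$ on $\mathbb R^D$. Put
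$$f(z)=r^{-2}\big(\mathscr E(X^i_{n+1})-\mathscr E(m_n)\big),\qquad F=\{f<0\},$$
and suppose $F\ne\emptyset$.

By (2.1), $f$ is strongly convex with modulus $\mu s^2\lambda_{d+D}$ on the convex set $\{X^i_{n+1}\in B\}\supset F$. Let $-w=f(z_0)$ be its minimum. Then $F$ lies within $C\sqrt w$ of $z_0$, so $\gamma(F)\le Cw^{D/2}$.

Take $t=\frac12\min(1,w^{-1/2})$, so that $tw\ge c\gamma(F)^{2/D}$. The map $z\mapsto(1-t)z+tz_0$ sends $F$ into $\{f\le-tw\}$. Its Jacobian is at least $2^{-D}$, and it moves points of $F$ by at most $C$. By Hölder's inequality,
$$\gamma(f\le-tw)\ge c\int_Fe^{-C|z|}\,d\gamma\ge c\,\gamma(F)^{1+1/D}.$$
Hence $\int(-f)_+\,d\gamma\ge c\gamma(F)^{1+\varepsilon}$. Since $\Delta_n\ge r^2(-f)_+$, Jensen's inequality in the other coordinates gives the first claim.

**Step 2.** *(Moments)* We have $\mathbb E_nu_n^q\le\sum_i(r^i_n)^q\pi^i_n$, and we apply Step 1 with $1+\varepsilon=2/q$. Also $J_n\le u_n(1+s\max_i\|\xi^i_{n+1}\|)$. The bound for $J_n$ follows from Hölder's inequality and the bound for $u_n$ with an exponent in $(q,2)$. ∎

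We will use the following consequence of Hölder's inequality, applied to tails:
$$x_n\ge0,\quad\sum_n x_n<\infty,\quad 0<q<2\quad\Longrightarrow\quad\sum_{n\le T}x_n^{q/2}=o(T^{1-q/2}).\tag{2.4}$$

**Lemma 2.5** (Consensus). *If $s$ is $\theta$-stable with $\theta\le1$, then $\mathbb ER_n^\theta\to0$ and $\sum_{n\le T}\mathbb ER_n^\theta=o(T^{1-\theta/2})$.*

*Proof.* Choose $L$ with $\sup_{\|y\|=1}h_{\theta,L}(y)<1$, and let $h=\sum_{0\le l<L}h_{\theta,l}$. Then $h(y)\asymp\|y\|^\theta$, and for some $\rho<1$,
$$\mathbb Eh(ay+s\|y\|\xi)=h(y)-\|y\|^\theta+h_{\theta,L}(y)\le\rho h(y).$$
Running two free chains with the same noise gives $|h(y)-h(y')|\le C\|y-y'\|^\theta$. Thus $\Phi_n=\sum_ih(X^i_n-m_n)$ satisfies
$$\mathbb E_n\Phi_{n+1}\le\rho\,\Phi_n+C\,\mathbb E_nJ_n^\theta.\tag{2.5}$$
By Lemma 2.4, $\mathbb EJ_n^\theta\le C(\mathbb E\Delta_n)^{\theta/2}\to0$. Both claims follow, using (2.4). ∎

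### 2.3. Expansion on a Slope

A swarm that is small compared with the gradient should expand. Expansion can be delayed if the particles lag far uphill from the leader, so the potential must account for this lag. Define
$$Z_n=\frac{\max_{i,k}\langle g_n,X^i_n-X^k_n\rangle}{(G_n+R_n)R_n},\qquad V_n=\log R_n-b\log(1+Z_n).$$

**Lemma 2.6** (Expansion). *Let $s$ be stable. There are $b>0$ and $L,N_0\in\mathbb N$, depending only on $(a,s,Q)$, such that for $N\ge N_0$ there is $\delta>0$ with*
$$\mathbb E_nV_{n+L}\ge V_n+1\quad\text{on }\{R_n\le\delta G_n\}.\tag{2.6}$$
*Moreover, for some constant $c>0$, the set $\{n:R_n>\delta G_n\}$ almost surely has lower density at least $c$.*

*Proof.* We drop the index $n$ and use primes for time $n+L$. The number $\delta\le1$ is chosen last.

**Step 1.** *(Evolution of the lag)* The variables $\zeta^i_l=\langle g,\xi^i_l\rangle/G$, $l>n$, are independent standard normals given $\mathcal F_n$. If $G=0$, use a normalized coordinate instead. Put
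$$W=2s\sum_{n\le l<n+L}\max_ir^i_l|\zeta^i_{l+1}|,\qquad J=\|m'-m\|.$$
Each term of $W/R'$ is a constant multiple of
$$\frac{\max_ir^i_l|\zeta^i_{l+1}|}{M_l}\cdot\frac{M_l}{R_{l+1}}\cdot\frac{R_{l+1}}{R'}.$$
So Lemma 2.3 gives $\mathbb E_n(W/R')\le\kappa_L$.

Subtracting two copies of (1.1) and using $\|g'-g\|\le CJ$, we find
$$\max_{i,k}\langle g',X^i_{n+L}-X^k_{n+L}\rangle\le a^LZ(G+R)R+GW+CJR'.$$
Set $\omega=C(J+R)/(G'+R')$ with $C$ large. Then $G+R\le(1+\omega)(G'+R')$, and therefore
$$1+Z'\le(1+\omega)\Big(1+\frac{a^LZR+W}{R'}\Big).$$
For any $\Lambda\ge1$, it follows that
$$V'-V\ge\Psi:=\log\frac{R'}R-b\,\omega-b\log\Theta,\qquad \Theta=a^L\frac R{R'}+\frac{1+W/R'}{1+\min(Z,\Lambda)}.$$

By (2.3) and Lemma 2.3, $\omega$ has bounded conditional moments. Since $\Theta\ge1/(1+\Lambda)$, we get $\mathbb E_n\Psi^2\le C$ in every state. Furthermore
$$\omega\le C(1+\omega)\Big(1+\frac JR\Big)\frac{R}{G+R}.$$
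So for small $\delta$ we have $\mathbb E_n\omega\le1$ on $\{R\le\delta G\}$. In Steps 2 and 3 we work on this event.

**Step 2.** *(Large lag)* Jensen's inequality gives
$$\mathbb E_n\log\Theta\le\log\Big(\kappa\,(a/a_1)^L+\frac{\kappa_L}{1+\min(Z,\Lambda)}\Big).$$
Choose $L\ge2$, and then $\Lambda$, so that this is at most $-2$ when $Z\ge\Lambda$. By Lemma 2.3(i), we can choose $b\ge1$ with $\mathbb E_n\log(R'/R)\ge1-b$ in every state. These choices depend only on $(a,s,Q)$, and they give $\mathbb E_n\Psi\ge1$ when $Z\ge\Lambda$.

**Step 3.** *(Small lag)* Let $Z<\Lambda$. By Lemma 2.3 and the bounds above,
$$\mathbb E_n\Psi\ge\mathbb E_n\log(M_{n+l}/R)-\kappa\qquad(l=0,1).\tag{2.7}$$
So there is $A=A(a,s,Q)$ such that $\mathbb E_n\Psi\ge1$ if $M_n\ge AR$.

Suppose that $M_n<AR$, and choose $i$ with $r^i_n=R$. By Markov's inequality and independence, the event
$$\max_{k\ne i}r^k_n|\zeta^k_{n+1}|\le2AR,\qquad s\zeta^i_{n+1}\le-2\Lambda-2sA-1$$
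has probability at least $3p_0$, where $p_0=p_0(a,s,Q)>0$. On this event,
$$\langle g,X^i_{n+1}-X^k_{n+1}\rangle\le-GR\qquad\text{for all }k\ne i.$$
If all particles lie in $B$ at time $n+1$, their Taylor remainders at $m_n$ are at most $CR^2(1+\max_k\|\xi^k_{n+1}\|)^2$. Recall that $R\le\delta G$ and that $G$ is bounded. For small $\delta$, outside an event of probability $p_0$, the particles do lie in $B$ and each remainder is less than $GR/2$. Hence $I_{n+1}=i$ with probability at least $2p_0$.

By Lemma 2.3(i) and convexity of $1/x$,
$$\mathbb E_n\Big[R\Big/\frac1{N-1}\sum_{k\ne i}\|X^k_{n+1}-X^i_{n+1}\|\Big]\le\kappa.$$
Markov's inequality now shows that $\bar r_{n+1}\ge R/\kappa$ with probability at least $p_0$. We also have $\mathbb E_n(R/M_{n+1})\le\kappa$. So Lemma 2.3(ii) gives
$$\mathbb E_n\log(M_{n+1}/R)\ge\tfrac12p_0\log\log N-\kappa.$$
By (2.7), $\mathbb E_n\Psi\ge1$ for $N\ge N_0(a,s,Q)$. This proves (2.6).

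**Step 4.** *(Density)* Apply the martingale strong law to the variables $\Psi$ of successive blocks. Almost surely,
$$V_{kL}-V_0\ge k-C\,\#\{j<k:R_{jL}>\delta G_{jL}\}-o(k).$$
On the other hand, $V_n\le\log R_n\le o(n)$ by Lemma 2.5 and the Borel–Cantelli lemma. ∎

### 2.4. Compactness and the Proof of Theorem 2.2

**Lemma 2.7** (Representation of the leader). *We can write*
$$m_n=\sum_iw^i_{0,n}X^i_0+\sum_{j=1}^n\sum_ic^i_{j,n}\,\xi^i_j,\tag{2.8}$$
*where $w_{0,n}$ is a probability vector, and $c^i_{j,n}\ge(1-a)sr^i_{j-1}$ if $I_j=i$. Moreover, $0\le c^i_{j,n}\le\bar c^i_j\le sr^i_{j-1}$ for random variables $\bar c^i_j$ satisfying*
$$\mathbb E\sum_{j\le T}\sum_i(\bar c^i_j)^{q_*}=o(T^{1-q_*/2}).$$

*Proof.* Define $w^i_{n,n}=\mathbf 1_{\{I_n=i\}}$ and
$$w^i_{j,n}=aw^i_{j+1,n}+(1-a)\mathbf 1_{\{I_j=i\}}.$$
Backward substitution in (1.1) gives (2.8) with $c^i_{j,n}=sr^i_{j-1}w^i_{j,n}$. We may take $\bar c^i_j=sr^i_{j-1}a^l$, where $l\ge0$ is minimal with $I_{j+l}=i$ and $0^0=1$. If there is no such $l$, take $\bar c^i_j=0$.

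If $l=0$, then $r^i_{j-1}=u_{j-1}$. If $l\ge1$, then $u_{j+l-1}$ is the distance from particle $i$ to another particle at time $j+l-1$. Thus, when $r^i_{j-1}>0$,
$$\bar c^i_j\le s\sum_{l\ge0}\psi_l\,u_{j+l-1},\qquad \psi_0=1,\qquad\psi_l=\sum_{k\ne i}\frac{a^lr^i_{j-1}}{\|X^i_{j+l-1}-X^k_{j+l-1}\|}.$$
Lemmas 2.3(i) and 2.4 and Hölder's inequality give, for a large $p$,
$$\|\bar c^i_j\|_{L^{q_*}}\le C\sum_{l\ge0}(a/a_p)^l(\mathbb E\Delta_{j+l-1})^{1/2}.$$
By Young's inequality this is square summable in $j$, so (2.4) applies. ∎

The coefficients in (2.8) depend on the noise, so we need a bound that is uniform in them. Chevet's inequality [16, §8.7] gives the following. If $\eta_1,\dots,\eta_k$ are independent with law $\mathcal N(0,\Sigma)$ and $1<q\le2$, then
$$\mathbb E\sup_{\|c\|_{\ell^q}\le1}\Big\|\sum_jc_j\eta_j\Big\|\le C_q\Big(k^{1-1/q}\|\Sigma\|^{1/2}+(\operatorname{Tr}\Sigma)^{1/2}\Big).$$
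Define
$$S_T=(\mathrm{Id}+TQ)^{-1/2},\qquad\tau_T=T^{\frac1{2\beta}-\frac12}=T^{\frac12-\frac1{q_*}}.$$
The covariance of $S_T\xi$ has norm at most $1/T$ and trace at most $\sum_k\min(\lambda_k,1/T)\le C\tau_T^2$. The two terms in Chevet's inequality balance at $q=q_*$, and we obtain
$$\mathbb E\,\Xi_T\le C\tau_T,\qquad\text{where }\ \Xi_T=\sup_{\|c\|_{\ell^{q_*}}\le1}\Big\|S_T\sum_{j\le T}\sum_ic^i_j\xi^i_j\Big\|.\tag{2.9}$$

*Proof of Theorem 2.2.* The first claim is in Lemma 2.5. Since $S_T\to0$ strongly, Lemma 2.7 and (2.9) give
$$\max_{n\le T}\|S_Tm_n\|\to0\quad\text{in probability}.$$
By Lemma 2.5, the expected number of $n\le T$ with $R_n>T^{-1/2}$ is $o(T)$. So by Lemma 2.6, with probability tending to one, some $n\in[\sqrt T,T]$ satisfies
$$\delta G_n<R_n\le T^{-1/2}.$$
Along a sufficiently sparse deterministic sequence of $T$, both statements hold almost surely, the second for all large $T$.

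At the corresponding times $n$ we have $g_n\rightharpoonup0$, because $g_n$ is bounded and $Q$ is injective. Also
$$|\langle g_n,m_n\rangle|\le(\|g_n\|^2+TG_n^2)^{1/2}\,\|S_Tm_n\|\to0.$$
Pass to a subsequence with $m_n\rightharpoonup\bar m$. Then $\langle g_n-\nabla\mathscr E(\bar m),m_n-\bar m\rangle\to0$. By (2.1), $m_n\to\bar m$ in norm, and so $\nabla\mathscr E(\bar m)=0$. The remaining claims follow from the monotonicity of $\mathscr E(m_n)$ and from (2.2). ∎

## 3. Global Convergence Guarantees

**Assumption 3.1** (Critical values). The gradient $\nabla\mathscr E$ maps weakly convergent sequences to weakly convergent sequences with the corresponding limits. Below any level, $\mathscr E$ has finitely many critical values.

**Theorem 3.2** (Global convergence). *Let $s$ be stable and $q_*$-unstable. There is $N_1=N_1(a,s,Q)$ with the following property. If $N\ge N_1$, Assumptions 2.1 and 3.1 hold, and $\nabla\mathscr E(m_0)\ne0$, then almost surely*
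$$\mathscr E(m_n)\downarrow\min_H\mathscr E,\qquad\operatorname{dist}(m_n,\operatorname{argmin}\mathscr E)\to0.$$
*If the minimizer $x^*$ is unique, then also $X^i_n\to x^*$ in probability for every $i$.*

The proof has three parts.

1. **Slow collapse.** Infinite dimension forces $\sum_nR_n^{q_*}=\infty$.
2. **Growth in mean.** Instability makes this sum finite if the radius stays small. So the radius cannot stay small.
3. **Escape.** An excursion occurs while the leader is near a compact set. From there, a particle has a fixed chance of reaching a better basin.

**Lemma 3.3** (Slow collapse). *In the setting of Theorem 2.2, if $\nabla\mathscr E(m_0)\ne0$, then $\sum_nR_n^{q_*}=\infty$ almost surely.*

*Proof.* Put $K=\lceil T^{1/\beta}\rceil$ and $\tau=\tau_T$. Then $\lambda_K\asymp1/T$, $\tau\sqrt T\asymp\sqrt K$, and
$$\|x-P_Kx\|+T^{-1/2}\|Q^{-1/2}P_Kx\|\le C\|S_Tx\|.\tag{3.1}$$
For $\eta\in(0,1)$, define
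$$\mathcal M=\{x\in B:\|P_K\nabla\mathscr E(x)\|\le\eta\tau\},$$
$$\mathcal M^+=\{y:\|S_T(y-x)\|<3\eta\tau\text{ for some }x\in\mathcal M\}.$$

**Step 1.** *(A Gaussian vector misses $\mathcal M^+$)* We claim that for each $c_0>0$ there is $\eta$ such that
$$\mathbb P(z+t\xi\in\mathcal M^+)\le C(\eta\tau)^{-d}e^{-K}\qquad\text{for all }z\in H,\ t\ge c_0,\ T\geq 1.\tag{3.2}$$
The constants $C$ in this step do not depend on $\eta$ or $c_0$.

Split $\mathcal M$ into at most $C(\eta\tau)^{-d}$ pieces on each of which $P_dx$ varies by at most $\eta\tau$. Condition on $\xi-P_K\xi$. Suppose that two possible values $y,y'$ of $z+t\xi$ lie in $\mathcal M^+$, with witnesses $x,x'$ in the same piece.

Since $y$ and $y'$ have the same high modes, (3.1) gives $\|(\mathrm{Id}-P_K)(x-x')\|\le C\eta\tau$. Split the inner product in (2.1) into modes up to $K$ and modes above $K$. This yields
$$\mu\|x-x'\|^2\le2\eta\tau\|x-x'\|+C\eta\tau\|x-x'\|+C\eta^2\tau^2.$$
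Hence $\|x-x'\|\le C\eta\tau$, and so $\|S_T(y-y')\|\le C\eta\tau$.

By (3.1), each piece therefore confines the standard Gaussian vector $Q^{-1/2}P_K\xi$ to a ball of radius $C\eta\sqrt K/c_0$. By a volume bound, that ball has probability at most $(C\eta/c_0)^K$. A small $\eta$ gives (3.2).

**Step 2.** *(An early error would survive)* By Theorem 2.2 and $\nabla\mathscr E(m_0)\ne0$, the leader changes at least once. Suppose that the lemma fails. By Lemma 2.7, there are then $i_0$, $j_0$, $c_0>0$ and an event $\Omega_1$ of probability $p>0$ on which
$$\sum_nR_n^{q_*}<\infty,\qquad c^{i_0}_{j_0,n}\ge c_0\ \text{ for all }n\ge j_0.$$
Take $\eta$ from Step 1. By (2.9), the family $\Xi_T/\tau_T$ is tight. So there is a deterministic $j_1\ge j_0$ such that, for every $T$,
$$\Xi_T\Big(N\sum_{j\ge j_1}(sR_j)^{q_*}\Big)^{1/q_*}\le\eta\tau\tag{3.3}$$
on a part of $\Omega_1$ of probability at least $p/2$.

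By Lemma 2.6, for large $T$ at least $cT/2$ times $n\in[\sqrt T,T]$ satisfy $\delta G_n<R_n$. On $\Omega_1$, one of them has $R_n=o(T^{-1/q_*})$. At that time,
$$\|P_Kg_n\|\le\lambda_K^{-1/2}G_n=o(\tau),$$
so $m_n\in\mathcal M$ once $T$ is large.

Delete the terms with $j>j_1$ from (2.8), and round the remaining coefficients up to multiples of $1/T$. When (3.3) holds, the deletion changes $S_Tm_n$ by at most $\eta\tau$. Almost surely, the rounding error is $O(1/T)=o(\tau)$, and the rounded coefficients are eventually at most $T$.

Thus, with probability at least $p/2-o(1)$, the set $\mathcal M^+$ contains one of at most $(T^2+1)^{N(j_1+1)}$ linear combinations with deterministic coefficients. In each of them, the coefficient of $\xi^{i_0}_{j_0}$ is at least $c_0$. Condition on the other noise vectors and apply (3.2). Since $K\ge T^{1/\beta}$, the union bound tends to zero, a contradiction. ∎

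**Lemma 3.4** (Growth in mean). *If $s$ is $q_*$-unstable, there are $L_1$ and $N_1$, depending only on $(a,s,Q)$, such that for $N\ge N_1$,*
$$\mathbb E_nR_{n+L_1}^{q_*}\ge2R_n^{q_*}.$$

*Proof.* Write $|F|=(\mathbb E_nF^{q_*})^{1/q_*}$ for $F\ge0$. Lemma 2.3(ii) and Jensen's inequality give, for $l\ge n$,
$$|R_l|+\sqrt{\log N}\,|\bar r_l|\le\kappa|R_{l+1}|.\tag{3.4}$$
For every $k$, the triangle inequality through $X^k_{l+1}$ gives
$$J_l\le r^k_l(1+s\|\xi^k_{l+1}\|)+r^k_{l+1}.$$
Averaging over $k$ and using (3.4), we obtain
$$|J_l|\le\kappa(\log N)^{-1/2}|R_{l+2}|.$$

Given $A$, the Markov property and instability provide $L$ with $h_{q_*,L}(y)\ge(A\|y\|)^{q_*}$ for all $y$. Choose $i$ with $r^i_n=R_n$. Compare $X^i_l-m_l$ with the free chain that has the same value at time $n$ and the same noise. Their distance $\epsilon_l$ satisfies
$$\epsilon_{l+1}\le(a+s\|\xi^i_{l+1}\|)\epsilon_l+J_l,$$
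and $\xi^i_{l+1}$ is independent of $\epsilon_l$. Therefore
$$AR_n\le|R_{n+L}|+\kappa_L\max_{n\le l<n+L}|J_l|\le\big(\kappa+\kappa_L(\log N)^{-1/2}\big)|R_{n+L+1}|.$$
Take $A=2(\kappa+1)$ and $L_1=L+1$, and then choose $N_1$ with $\log N_1\ge\kappa_L^2$. ∎

**Lemma 3.5** (Stopping). *Let $q\ge1$, $L\in\mathbb N$ and $c_1,\varrho>0$. Let $U_l$ be adapted with $0\le U_l\le R_l^q$. Let $\mathcal D_l\in\mathcal F_l$ be events on which*
$$R_l<\varrho,\qquad\mathbb E_lU_{l+L}\ge U_l+c_1R_l^q.$$
*Let $\nu$ be the first time $l\in\{n,n+L,n+2L,\dots\}$ at which $\mathcal D_l$ fails. Then, on $\mathcal D_n$,*
$$\mathbb E_n\sum_{n\le l<\nu}(R_{l+1}^q+J_l^q)\le C\varrho^q,$$
*where $C$ does not depend on $\varrho$.*

*Proof.* Put $n_j=n+jL$ and $\Sigma_k=\mathbb E_n\sum_{j<k}R_{n_j}^q\mathbf 1_{\{n_j<\nu\}}$, which is finite. Summing the drift gives
$$c_1\Sigma_k\le\mathbb E_nR^q_{\nu\wedge n_k}.$$
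Distinguish whether the last block multiplies the radius by more than a number $A$. By (2.3) and Markov's inequality,
$$\mathbb E_nR^q_{\nu\wedge n_k}\le(A\varrho)^q+\sum_{j<k}\mathbb E_n\big[R^q_{n_{j+1}}\mathbf 1_{\{n_j<\nu,\ R_{n_{j+1}}>AR_{n_j}\}}\big]\le(A\varrho)^q+\frac CA\Sigma_k.$$
A large $A$ gives $\Sigma_k\le C\varrho^q$ for all $k$. The terms inside each block are controlled by (2.3). ∎

*Proof of Theorem 3.2.* Enlarge $N_1$ so that $N_1\ge N_0$. Let $\bar E$ be a critical value with $\min\mathscr E<\bar E\le\mathscr E(m_0)$, and put
$$\mathcal B=\{\mathscr E(m_n)\downarrow\bar E\}.$$
By Theorem 2.2, Assumption 3.1 and (2.2), it suffices to show that $\mathbb P(\mathcal B)=0$.

**Step 1.** *(A shell with nonvanishing gradient)* Let $\mathcal C$ be the compact set of critical points at level $\bar E$, and let $x^*$ be a global minimizer. Choose $\varepsilon>0$ such that $\mathscr E<\bar E$ within $6\varepsilon$ of $x^*$, and such that every critical point within $4\varepsilon$ of $\mathcal C$ belongs to $\mathcal C$.

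We claim that, for some $\eta>0$, we have $\|Q^{1/2}\nabla\mathscr E\|\ge\eta$ on
$$\mathcal S=\{x:\ \varepsilon\le\operatorname{dist}(x,\mathcal C)\le4\varepsilon,\ \ \bar E\le\mathscr E(x)\le\bar E+\eta\}.$$
Otherwise there are $x_k\rightharpoonup x$, at distance between $\varepsilon$ and $4\varepsilon$ from $\mathcal C$, with $\mathscr E(x_k)\to\bar E$ and $\nabla\mathscr E(x_k)\rightharpoonup0$. Then $x$ is critical and lies within $4\varepsilon$ of $\mathcal C$, so $x\in\mathcal C$. Now (2.2) gives $x_k\to x$ in norm, a contradiction.

Put $\ell_n=\operatorname{dist}(m_n,\mathcal C)$. Let $\varrho\le\min(\varepsilon,\delta\eta)$ be small enough for Steps 3 and 4. Among the times with $\mathscr E(m_n)\le\bar E+\eta$, we distinguish three types.

- Type I: $\ell_n\le4\varepsilon$ and $\varrho\le R_n\le\varepsilon$.
- Type II: $2\varepsilon\le\ell_n\le3\varepsilon$ and $R_n<\varrho$.
- Type III: $\ell_n<2\varepsilon$ and $R_n<\varrho$.

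**Step 2.** *(Type I)* The function $(y,r)\mapsto\mathbb P(\|y+sr\xi-x^*\|<\varepsilon)$ is positive and lower semicontinuous. So it has a minimum $p>0$ on the compact set $\mathcal C\times[\varrho,\varepsilon]$.

At a time of type I, the farthest particle therefore lands within $6\varepsilon$ of $x^*$ with probability at least $p$. Hence $\mathbb P_n(\mathcal B^c)\ge p$.

**Step 3.** *(Type II)* We may assume that $\mathscr E(m_n)\ge\bar E$, since otherwise $\mathcal B$ fails. Let $\mathcal D_l=\{m_l\in\mathcal S,\ R_l<\varrho\}$ and $U_l=\exp(V_l)\le R_l$.

On $\mathcal D_l$ we have $Z_l\le2\|g_l\|/\eta$, so $U_l\ge c_1R_l$ with $c_1$ independent of $\varrho$. Also $\mathbb E_lU_{l+L}\ge2U_l$ on $\mathcal D_l$, by (2.6) and Jensen's inequality. Apply Lemma 3.5 with $q=1$. For small $\varrho$, with probability at least $1/2$,
$$\sum_{n\le l<\nu}(R_{l+1}+J_l)\le\varepsilon.$$
Consider this event. If $\nu=\infty$, the leader stays at least $\varepsilon$ away from $\mathcal C$, so $\mathcal B$ fails almost surely by Theorem 2.2. If $\nu<\infty$, then either $\mathscr E(m_\nu)<\bar E$ or $\nu$ has type I. Hence $\mathbb P_n(\mathcal B^c)\ge p/2$.

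**Step 4.** *(Type III)* By Lemma 3.4, we can apply Lemma 3.5 with $q=q_*$, $U_l=R_l^{q_*}$, block length $L_1$, and $\mathcal D_l=\{\ell_l<2\varepsilon,\ R_l<\varrho\}$. For small $\varrho$, with probability at least $1/2$,
$$\sum_{n\le l<\nu}(R_{l+1}^{q_*}+J_l^{q_*})\le(\varepsilon/L_1)^{q_*}.$$
On this event $\nu<\infty$, by Lemma 3.3. Moreover $R_\nu\le\varepsilon$, and the leader moves by at most $\varepsilon$ in the last block. So $\nu$ has type I or II, and $\mathbb P_n(\mathcal B^c)\ge p/4$.

**Step 5.** *(Conclusion)* On $\mathcal B$, Theorem 2.2 provides infinitely many times of type III. But $\mathbb P_n(\mathcal B^c)\to0$ almost surely on $\mathcal B$, by Lévy's zero–one law. Hence $\mathbb P(\mathcal B)=0$. The statement about individual particles follows from Lemma 2.5. ∎

**Remark 3.6.** Taking $\mathcal D_l=\{R_l<\varrho\}$ with arbitrary $\varrho$ shows that $\limsup_nR_n=\infty$ almost surely. Consensus therefore holds in probability, and is interrupted by increasingly rare excursions.

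## 4. Truncation and Sharpness

The *truncated scheme* is (1.1) with initial positions $P_MX^i_0$ and noise $P_M\xi^i_n$. It is the active-subspace algorithm of [9] at $\alpha=\infty$. Denote its consensus point by $m^M_n$. We first show that any accuracy and confidence can be reached by refining the mesh, with $N$ fixed.

**Proposition 4.1** (Mesh refinement). *In the setting of Theorem 3.2, suppose that the initial best particle is unique. For each $\varepsilon>0$ there are $n$ and $M_0$ such that*
$$\mathbb P\big(\mathscr E(m^M_n)<\min_H\mathscr E+\varepsilon\big)>1-\varepsilon\qquad\text{for all }M\ge M_0.$$

*Proof.* By (2.1), each line parallel to $\mathbf e_{d+1}$ meets a level set of $\mathscr E$ in at most two points of $B$. By induction, the best particle is almost surely unique at all times. A second induction shows that the truncated particles converge to the untruncated ones as $M\to\infty$, almost surely for each fixed $n$. Now apply Theorem 3.2. ∎

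For fixed $M$, however, almost sure global convergence fails. Consider an objective that equals $\frac12\|x\|^2$ on the unit ball and is negative somewhere outside it. Example 3 with $d=1$ provides such objectives, with a minimizer that lies in every active subspace.

**Theorem 4.2** (Trapping). *Let $\mathscr E(x)=\frac12\|x\|^2$ on the unit ball. Start from positions $\varrho X^i_0$, where each $X^i_0$ is a finite combination of the $\mathbf e_k$. In each of the following cases, the probability that all particles stay in the unit ball forever tends to one as $\varrho\to0$.*

*(a) The scheme is truncated, $s$ is $1$-stable, and $M$ and $N$ are arbitrary.*

*(b) The scheme is untruncated, $a^2+s^2\operatorname{Tr}Q<1$, and $N$ is arbitrary.*

*(c) The scheme is untruncated, $a=0$, $s<s_*$, and $N\ge N_0$.*

For the intensities of Proposition A.1, case (a) shows that truncation alone destroys the conclusion of Theorem 3.2. Case (c) shows that the lower endpoint in (1.2) cannot be improved.

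*Proof.* For the objective $\frac12\|x\|^2$ on all of $H$, the scheme commutes with dilations. So it suffices to prove that $\sup_nR_n<\infty$ almost surely for this objective. We use the inequality $\sqrt\pi\le\eta+\eta^{-3}\pi^2$, valid for $\pi\ge0$ and $\eta>0$.

**Step 1.** *(Case (a))* With $\theta=1$, the function $h$ of Lemma 2.5 is convex by Proposition A.1. By Jensen's inequality, (2.5) remains valid for the truncated noise.

A spherical shell of width $w$ in $P_MH$ has measure at most $Cw$ under the law of $P_M\xi$, uniformly in its center and radius. Hence $\|X^i_{n+1}\|$ has conditional density at most $C/r^i_n$. It follows that
$$\mathbb E_n(\|m_n\|-\|m_{n+1}\|)\ge c\,r^i_n(\pi^i_n)^2.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_nJ_n\le C\sum_ir^i_n\sqrt{\pi^i_n}\le C\eta\,\Phi_n+C\eta^{-3}\,\mathbb E_n(\|m_n\|-\|m_{n+1}\|).$$
Insert this into (2.5) with a small $\eta$ and sum over $n$. We obtain $\sum_n\mathbb ER_n<\infty$.

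**Step 2.** *(Case (b))* If $\sup_{\|y\|=1}h_{q,1}(y)<1$, then for some $\rho<1$,
$$\mathbb E_n\sum_i(r^i_{n+1})^q\le\rho\sum_i(r^i_n)^q+C\,\mathbb E_nJ_n^q.\tag{4.1}$$
This applies with $q=2$. Lemma 2.4 gives
$$\mathbb E_nJ_n^2\le C\sum_i(r^i_n)^2\sqrt{\pi^i_n}\le C\eta\sum_i(r^i_n)^2+C\eta^{-3}\,\mathbb E_n\Delta_n.$$
For small $\eta$, summation yields $\sum_n\mathbb ER_n^2<\infty$.

**Step 3.** *(Case (c): regularity of the leader)* Fix $0<t<1-1/\beta$ and put $\|x\|_t=\|Q^{-t/2}x\|$. Then $\|\xi\|_t$ has finite moments of all orders.

Let $i\ne I_n$, and condition on all the noise up to time $n+1$ except $\langle\xi^i_{n+1},\mathbf e_k\rangle$. Since $a=0$, the event $\{I_{n+1}=i\}$ requires exactly that $|\langle m_n+sr^i_n\xi^i_{n+1},\mathbf e_k\rangle|$ lie below a threshold. By symmetry,
$$\mathbb E_n\big[\langle m_n,\mathbf e_k\rangle\langle\xi^i_{n+1},\mathbf e_k\rangle\mathbf 1_{\{I_{n+1}=i\}}\big]\le0.$$
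Expand the square and use Hölder's inequality. For small $\varepsilon>0$,
$$\mathbb E_n\|m_{n+1}\|_t^2\le\|m_n\|_t^2+C\sum_i(r^i_n)^2(\pi^i_n)^{1-\varepsilon}.$$

Drop the indices on $r$ and $\pi$. Projecting onto $D$ modes gives $\pi\le C_D(\|m_0\|/r)^D$ for every $D$, so $r^2\pi^\varepsilon\le C$. By Lemma 2.4,
$$r^2\pi^{1-\varepsilon}=(r^2\pi^{1+\varepsilon})^{1-2\varepsilon}(r^2\pi^\varepsilon)^{2\varepsilon}\le C(\mathbb E_n\Delta_n)^{1-2\varepsilon}.$$
Thus $\mathbb E\|m_n\|_t^2\le Cn^{2\varepsilon}$, and $\sum_nn^{-1-3\varepsilon}\|m_n\|_t^2<\infty$ almost surely. In particular, $\|m_n\|_t^2\le n^{3\varepsilon}$ outside a set of times of density zero.

**Step 4.** *(Case (c): the decay rate)* Since $s<s_*$, there is $q\in(q_*,2)$ with $s^q\,\mathbb E\|\xi\|^q<1$. So (4.1) holds for this $q$. Let $\bar v\ge0$ be the supremum of all $v\le1$ such that $\|m_n\|^2=O(n^{-v})$ almost surely.

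For $v<\bar v$, summation by parts gives $\sum_nn^v\Delta_n<\infty$. The terms are bounded by $n^v\|m_n\|^2$, which is $\mathcal F_n$-measurable and tends to zero. So the conditional Borel–Cantelli lemma gives $\sum_nn^v\,\mathbb E_n\Delta_n<\infty$. By Lemma 2.4 and Hölder's inequality,
$$\sum_nn^\gamma\,\mathbb E_nJ_n^q<\infty\qquad\text{for }\gamma<q(1+\bar v)/2-1.$$

The Robbins–Siegmund theorem [14] states that if nonnegative adapted sequences satisfy $\mathbb E_nA_{n+1}\le A_n-B_n+F_n$, then $\sum B_n<\infty$ almost surely on $\{\sum F_n<\infty\}$. Apply it to (4.1) multiplied by $(n+1)^\gamma$, for large $n$. This gives
$$\sum_nn^\gamma R_n^q<\infty\qquad\text{for }\gamma<q(1+\bar v)/2-1.\tag{4.2}$$
Hence $R_n^q\le n^{-1-\gamma}$ outside a set of density zero.

By interpolation, Step 3 and Lemma 2.6,
$$\|m_n\|^2\le\|m_n\|_t^{\frac2{1+t}}\,G_n^{\frac{2t}{1+t}}\le C\,n^{3\varepsilon-\frac{2(1+\gamma)}q\cdot\frac t{1+t}}$$
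on a set of times of positive lower density. Since $\|m_n\|$ is nonincreasing, the bound extends to all large $n$ with a larger constant.

Letting $\varepsilon$ and $\gamma$ approach their limits, we get $\bar v\ge(1+\bar v)t/(1+t)$, that is, $\bar v\ge t$. Thus $\bar v\ge1-1/\beta$, and
$$q(1+\bar v)/2\ge q/q_*>1.$$
So (4.2) holds with $\gamma=0$, and $R_n\to0$ almost surely. ∎

## 5. Conclusion

With untruncated trace-class noise of suitable intensity, a CBO swarm of fixed size almost surely finds the global minimum of every functional in our class. The high modes slow the collapse enough to force repeated excursions, and restricting the noise to an active subspace removes this mechanism.

The results concern smooth objectives and $\alpha=\infty$. The swarm size produced by the proof is very large, and no rate is obtained for nonconvex problems. The exponent $q_*$ is proved sharp for $\lambda\Delta t=1$. For smaller steps we prove global convergence under $q_*$-instability and trapping under $2$-stability, and the range between them remains open.

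## Appendix A. The Admissible Noise Intensities

**Proposition A.1.** *The functions $h_{1,n}$ are convex. For every $a\in[0,1)$ and $q>1$, there is a nonempty open interval of intensities that are $1$-stable and $q$-unstable.*

*Proof.* Write $f_n=h_{1,n}$ and $b_n=s\,\mathbb Ef_n(\xi)$.

**Step 1.** *(Convexity)* Suppose that $f_n$ is convex, even and positively homogeneous, as $f_0$ is. Then $(y,t)\mapsto\mathbb Ef_n(ay+t\xi)$ is convex and even in each variable. It is therefore nondecreasing in $t\ge0$ and minimal in $y$ at $y=0$. Setting $t=s\|y\|$ shows that $f_{n+1}$ has the same three properties, and that
$$b_n\|y\|\le f_{n+1}(y)\le af_n(y)+b_n\|y\|,\qquad b_{n+1}\le(a+s\,\mathbb E\|\xi\|)b_n.\tag{A.1}$$

**Step 2.** *(The borderline intensity)* Each $h_{q,n}$ is continuous in $s$, uniformly on the unit sphere. So $q$-stability and $q$-instability are open conditions. By the Markov property they exclude each other. Small intensities are $1$-stable, and large ones are $1$-unstable.

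Let $s_1>0$ be the least intensity that is not $1$-stable. It is not $1$-unstable either, and we now take $s=s_1$. Then $b_n\le1$ for all $n$, so (A.1) gives $f_n(y)\le\|y\|/(1-a)$. Moreover,
$$1\le\sup_{\|y\|=1}f_{n+l}(y)\le\frac{a^l}{1-a}+C_l\,b_n.$$
A large $l$ gives $\inf_nb_n>0$. Thus $f_n(y)\asymp\|y\|$ uniformly in $n$.

**Step 3.** *(A uniform gap in Jensen's inequality)* For $y\ne0$, the variable $F=f_n(ay+s_1\|y\|\xi)/f_{n+1}(y)$ has mean one. By Step 2, $\mathbb P(F\ge2)\ge c$ uniformly in $n$ and $y$. Hence
$$\mathbb EF^q-1=\mathbb E[F^q-1-q(F-1)]\ge c(2^q-1-q)=:\eta>0.$$
By induction, $h_{q,n}\ge(1+\eta)^nf_n^q$, so $s_1$ is $q$-unstable. All intensities slightly below $s_1$ are then $1$-stable and $q$-unstable. ∎
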